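# The Memory Cost of Computing Regression Quantiles from a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately an algorithm with bounded memory can reproduce the quantile regression estimator from $p$ passes over $n$ independent observations in a fixed dimension $d$. We determine the answer up to logarithmic factors for every $d$ and $p$. (i) We give an algorithm that uses about $S$ bits and comes within $n^{-1+2^{-p-1}}S^{-(1-2^{-p})/d}$ of the batch estimator. It recovers that estimator once $S$ reaches $n^{d/((d+1)2^p-2)}$. (ii) We prove a matching lower bound for all algorithms, which holds for each regular distribution, even a known one. (iii) We deduce a stronger multi-pass lower bound for finding the median of a randomly ordered stream. In particular, the Bahadur–Kiefer scale $n^{-3/4}$ is the limit of one-pass algorithms with polylogarithmic memory. For $d\ge2$, the optimal error drops by a polynomial factor at the critical memory.

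## 1 Introduction

Streaming learning algorithms are commonly judged against the empirical risk minimizer, the estimator one would compute if all the data could be stored (Frostig et al., 2015). For a smooth loss, a gradient and a Hessian at a pilot estimate summarize the data well enough to locate this minimizer very precisely. A loss with a kink behaves differently, because its empirical gradient is locally as rough as a Brownian path. Already for a sample quantile, linearizing at the true parameter misses the minimizer by about $n^{-3/4}$ (Bahadur, 1966; Kiefer, 1967). We ask how much memory, and how many passes, are needed to do better.

The standard example of such a problem is quantile regression (Koenker and Bassett, 1978). Online subgradient methods attain its statistical rate (Shen et al., 2024) and now have a finite-sample distribution theory (Wei et al., 2026). Under a memory constraint, Chen et al. (2019) reach a Bahadur remainder of order $n^{-3/4}\sqrt{\log n}$ after several rounds of aggregation. At the other extreme, screening methods compute the exact estimator while retaining polynomially many observations (Portnoy and Koenker, 1997). Lower bounds for related low-dimensional problems use worst-case data (Assadi et al., 2019; Andoni et al., 2020). They do not tell us what is possible on an ordinary sample.

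The case $d=1$ is the selection problem. Munro and Paterson (1980) showed that retaining about $\sqrt n$ elements is necessary and sufficient to find the median in one pass over a randomly ordered stream. Their approach uses about $n^{1/(2p)}$ elements with $p$ passes. With polylogarithmic memory, $\Theta(\log\log n)$ passes are needed and suffice (Guha and McGregor, 2009; Chakrabarti et al., 2008). To our knowledge, the memory exponent has remained undetermined for every fixed $p\ge2$, even for independent observations with a smooth density. For two passes, the bound above and the lower bound of Chakrabarti et al. (2016) place it between $1/10$ and $1/4$.

We resolve this question for independent data, in every dimension and at every accuracy down to about $1/n$. Our contributions are the following.

1. *The optimal trade-off.* We determine, up to logarithmic factors, the memory needed to come within $\varepsilon$ of the batch estimator in $p$ passes. For one pass it is
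$$1+\min\big\{\sqrt n,\ (n^{3/4}\varepsilon)^{-2d}\big\}.$$

2. *An algorithm that goes below the Bahadur–Kiefer scale.* It tabulates the empirical gradient on shrinking grids and needs no density or Hessian estimate.

3. *A lower bound for each distribution.* We combine a round elimination argument based on resampling with a joint small-ball inequality for the empirical gradient at many points.

4. *Selection in random order.* We show that finding the median in $p$ passes takes $\widetilde\Omega(n^{1/(2^{p+1}-2)})$ bits. For two passes, this raises the exponent from $1/10$ to $1/6$.

**The measure of accuracy.** Our errors are distances to the batch estimator. They measure how well the empirical risk is minimized, and they are smaller than the statistical error $n^{-1/2}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and put $\lambda=\log n$. The positive constants $c,C$ may change between lines. They depend only on $d$ and the quantities in the assumptions, and never on $n$, $p$ or the memory. The symbols $\widetilde\Theta$ and $\widetilde\Omega$ also hide powers of $\log n$ that depend only on $d$. All statements hold for $n$ larger than a constant of the same kind. All maps are measurable.

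## 2 Background

**Quantile regression.** Fix $\tau\in(0,1)$. The observations $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$, where
$$x=(1,z)\in\mathbb R^d,\qquad y=x^\top\theta^\star+e,\qquad \mathbb P(e\le0\mid x)=\tau .$$
The batch estimator $\widehat\theta$ is the minimizer, of smallest norm if there are several, of
$$F_n(\theta)=\frac1n\sum_{i=1}^n\max\big\{\tau(y_i-x_i^\top\theta),\ (\tau-1)(y_i-x_i^\top\theta)\big\}.$$
For $d=1$ it is a sample quantile. For a set $I$ of observations, define
$$G_I(\theta)=\sum_{i\in I}x_i\big(\mathbf 1\{y_i\le x_i^\top\theta\}-\tau\big).$$
We write $G$ for the sum over all observations. It is a subgradient of $nF_n$.

**Assumption 2.1.** For some $\kappa\ge1$, we have $\|x\|\le\kappa$, $\|\theta^\star\|\le\kappa$ and $\mathbb E[xx^\top]\succeq I_d/\kappa$. The conditional density $f(\cdot\mid x)$ of $e$ is bounded by $\kappa$, is $\kappa$-Lipschitz, and satisfies $f(0\mid x)\ge1/\kappa$.

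**Assumption 2.2.** If $d\ge2$, then $z$ has a bounded density on $\mathbb R^{d-1}$ that is bounded away from zero on some ball.

Only the lower bound uses Assumption 2.2. Some such condition is needed, since a design supported on $d$ points splits the problem into $d$ sample quantiles.

**Streaming algorithms.** A $p$-pass algorithm with $S\ge1$ bits reads the observations $p$ times in the same order and keeps a state in $\{0,1\}^S$. Each new state is an arbitrary function of the old state, the current observation, the time, and a random seed independent of the data. The output $\theta_{\rm out}$ is a function of the final state and the seed.

Let $\mathsf S_p(\Delta)$ be the least $S$ for which some such algorithm satisfies
$$\mathbb P\big(\|\theta_{\rm out}-\widehat\theta\|\le\Delta/n\big)\ge1/2 .$$
For $d=1$, the parameter $\Delta$ plays the role of an error in rank.

**The relevant scales.** For $s\ge1$ and $k\ge0$, put
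$$D_k(s)=n^{2^{-k-1}}s^{-(1-2^{-k})/d},\qquad s_p^\star=n^{d/((d+1)2^p-2)} .$$
Direct substitution gives
$$D_0(s)=\sqrt n,\qquad D_k(s)^2=D_{k-1}(s)\,s^{-1/d},\qquad D_{p-1}(s_p^\star)=s_p^\star. \tag{1}$$
Since $D_{p-1}$ is nonincreasing, $D_{p-1}(s)\ge s$ whenever $s\le s_p^\star$.

## 3 Results

### 3.1 The optimal trade-off

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, uniformly over $1\le p\le\log n$ and $\Delta\ge\log^3n$,
$$\mathsf S_p(\Delta)=\widetilde\Theta\left(1+\min\left\{n^{\frac{d}{(d+1)2^p-2}},\ \Big(\frac{n^{2^{-p-1}}}{\Delta}\Big)^{\frac{d}{1-2^{-p}}}\right\}\right).$$

The theorem follows from Theorems 3.2 and 3.3 below; see Appendix B.3.

**On the shape of the trade-off.** With polylogarithmic memory, the optimal error is about $n^{-3/4}$ after one pass, $n^{-7/8}$ after two, and $n^{-15/16}$ after three. Reaching error $\log^3n/n$ takes $(1+o(1))\log_2\log n$ passes.

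Additional memory helps slowly until it reaches $s_p^\star$. Just below that point the error is about $(s_p^\star)^{(d-1)/(2d)}/n$, and just above it the error is about $1/n$. For example, take $d=2$ and one pass. A polylogarithmic increase in memory near $\sqrt n$ then moves the error from $n^{-7/8}$ to $n^{-1}$. The first few critical memories are as follows.

| $s_p^\star$ | $p=1$ | $p=2$ | $p=3$ |
|---|---|---|---|
| $d=1$ | $n^{1/2}$ | $n^{1/6}$ | $n^{1/14}$ |
| $d=2$ | $n^{1/2}$ | $n^{1/5}$ | $n^{1/11}$ |
| $d=3$ | $n^{1/2}$ | $n^{3/14}$ | $n^{1/10}$ |

### 3.2 Upper bound

The algorithm maintains a cube that contains $\widehat\theta$. It accumulates $G$ at about $s$ grid points of the cube, interpolates, and centers a smaller cube at an approximate zero. No cube is available at the start, so the first pass is divided into epochs of doubling length.

**Theorem 3.2.** Let Assumption 2.1 hold, and let $p\ge1$ and $s\ge1$. There is a deterministic $p$-pass algorithm, depending only on $n,d,\tau,\kappa,p,s$, that uses at most $Cs\log^{d+2}n$ bits and has the following guarantees with probability at least $1-1/n$.

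(a) Its output satisfies
$$\|\theta_{\rm out}-\widehat\theta\|\le\frac{C\log^2n}{n}\max\{D_p(s),1\}.$$

(b) If $s\ge s_p^\star$, then $\|\theta_{\rm out}-\widehat\theta\|\le C\log n/n$. In this case, storing $Cs\log^2n$ of its numbers without rounding gives $\theta_{\rm out}=\widehat\theta$.

The algorithm and its analysis are in Appendix B.1.

**Comparison with earlier algorithms.** A Bahadur expansion such as that of Chen et al. (2019) certifies closeness to $\widehat\theta$ only at the scale $n^{-3/4}$. Up to logarithms, this is the case $p=s=1$ of part (a). A second pass, or any polynomial amount of memory, improves it polynomially.

The last step of part (b) keeps only the observations whose residual sign is undecided. That idea is due to Munro and Paterson (1980) for selection and to Portnoy and Koenker (1997) for regression. The preceding grid passes are what reduce the number of such observations to about $s_p^\star$.

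### 3.3 Lower bound

**Theorem 3.3.** Let Assumptions 2.1 and 2.2 hold. There are constants $c_\ast\in(0,1)$ and $C_\ast\ge1$ with the following property. For integers $p,S\ge1$, put
$$s=C_\ast(p+1)^{d+14}S,\qquad \eta=c_\ast(p+1)^{-3}.$$
If $s\le s_p^\star$ and $\eta D_p(s)\ge\log n$, then every $p$-pass algorithm with $S$ bits satisfies
$$\mathbb P\big(\|\theta_{\rm out}-\widehat\theta\|\le\eta D_p(s)/n\big)<1/2 .$$

The proof is in Appendix B.2. The algorithm may depend on the distribution, including $\theta^\star$.

**On the proof.** Round elimination (Miltersen et al., 1998) also underlies the earlier multi-pass bounds for selection. Those proofs embed a pointer-jumping instance with independent parts into the stream. Here the distribution is given. Moreover, for $d\ge2$ one observation affects $G$ along a whole hyperplane, so different regions of the parameter space are dependent.

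We instead eliminate rounds from a list-guessing problem. Given a short list that locates $\widehat\theta$ at a fine scale, we resample one block of data many times and list the resulting estimators. If this new list fails at a coarser scale, the memory must predict another block's gradient at many separated points. A joint small-ball inequality rules this out.

### 3.4 Selection in random order

**Corollary 3.4.** Fix $p\ge1$ and let $n$ be odd. Suppose a $p$-pass algorithm finds, with probability at least $2/3$, the median of any $n$ distinct integers in $\{1,\dots,n^3\}$ presented in uniformly random order. Then it uses $\Omega\big(n^{1/(2^{p+1}-2)}/\log^2n\big)$ bits.

**Comparison with Chakrabarti et al. (2016).** The strongest earlier bound that we know of is theirs. Its exponent is $1/10$ for two passes and of order $1/(p2^p)$ in general. Corollary 3.4 gives $1/6$ and removes the factor $p$.

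Theorem 3.2 shows that our exponent is optimal for independent data with a smooth density. That upper bound does not extend to arbitrary values in random order. In that model, the optimal one-pass rank error with small memory is $n^{1/3+o(1)}$ (Guha and McGregor, 2009; McGregor and Valiant, 2012), whereas it is about $n^{1/4}$ here.

## 4 Discussion

We have determined how memory, passes and accuracy trade off when regression quantiles are computed from independent data. Our bounds differ by logarithmic factors, and we have not tracked the constants as $d$ grows. The exact multi-pass exponent for selection among arbitrary values in random order also remains open. It would be interesting to know whether the hinge loss obeys the same trade-off, since its empirical gradient also jumps across random hyperplanes.

# Supplementary Materials

## A Preliminaries

### A.1 The mean gradient

Put $\beta=1/(2\kappa^2)$, and let $\Theta_0$ be the closed ball of radius $\beta/(2\kappa)$ around $\theta^\star$. Assumption 2.1 gives
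$$f(u\mid x)\ge\frac1{2\kappa}\ \text{ for }|u|\le\beta,\qquad |x^\top(\theta-\theta^\star)|\le\frac\beta2\ \text{ for }\theta\in\Theta_0. \tag{2}$$
Let $h(\theta)=\mathbb E\,G(\theta)/n$. Then $h(\theta^\star)=0$ and
$$\nabla h(\theta)=\mathbb E\big[f(x^\top(\theta-\theta^\star)\mid x)\,xx^\top\big].$$
This matrix is bounded, Lipschitz in $\theta$, and positive semidefinite. On $\Theta_0$ it dominates $I_d/(2\kappa^2)$. Integrating along segments gives
$$\|h(\theta)-h(\theta')\|\ge c\|\theta-\theta'\|\ \text{ on }\Theta_0,\qquad \|h(\theta)\|\ge c\min\{\|\theta-\theta^\star\|,1\}\ \text{ on }\mathbb R^d. \tag{3}$$

### A.2 Concentration inequalities

**Lemma A.1.** There is a set $\mathcal E$ of data sequences, of probability at least $1-1/n$, on which the following hold for all intervals $I\subseteq\{1,\dots,n\}$ and all $\theta,\theta'\in\mathbb R^d$:
$$\|G_I(\theta)-|I|h(\theta)\|\le C\sqrt{|I|\lambda}, \tag{4}$$
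$$\big\|G_I(\theta)-G_I(\theta')-|I|(h(\theta)-h(\theta'))\big\|\le C\big(\sqrt{|I|\,\|\theta-\theta'\|\,\lambda}+\lambda\big). \tag{5}$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For $N\le n$ independent observations and a class of bounded VC dimension, they imply the following. With probability at least $1-n^{-3}$, the number of observations in each set $A$ of the class differs from $N\mathbb P(A)$ by at most $C(\sqrt{N\mathbb P(A)\lambda}+\lambda)$.

Apply this to the sets $\{\pm x^{(k)}>a\}$, where $x^{(k)}$ is a coordinate of $x$, and to their intersections with $\{y\le x^\top\theta\}$ and with $\{x^\top\theta'<y\le x^\top\theta\}$. The last set has probability at most $\kappa^2\|\theta-\theta'\|$. Integrate over $a\in[0,\kappa]$ and take a union bound over the intervals. For $|I|<\lambda$, (4) follows directly from boundedness. ∎

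**Lemma A.2.** On $\mathcal E$, the following hold.

(i) For every interval $I$, every $\theta$ and every $a\ge0$, at most $C(|I|a+\lambda)$ indices $i\in I$ satisfy $|y_i-x_i^\top\theta|\le a$.

(ii) We have $\|\widehat\theta-\theta^\star\|\le C\sqrt{\lambda/n}$, and $\|G(\theta)\|\le C(n\|\theta-\widehat\theta\|+\lambda)$ for every $\theta$.

(iii) Suppose $\widehat\theta\in W\subseteq\Theta_0$ and $\sup_W\|\widetilde G-G\|\le\epsilon$. Then any minimizer $\theta$ of $\|\widetilde G\|$ on $W$ satisfies $n\|\theta-\widehat\theta\|\le C(\epsilon+\lambda)$.

*Proof.* By (5) and the Lipschitz continuity of $h$,
$$\|G_I(\theta)-G_I(\theta')\|\le C(|I|\,\|\theta-\theta'\|+\lambda).$$
For (i), shift the intercept of $\theta$ up and down by slightly more than $a$, and read off the first coordinate.

Since $0\in\partial F_n(\widehat\theta)$, the norm of $G(\widehat\theta)$ is at most $\kappa$ times the number of zero residuals. Hence $\|G(\widehat\theta)\|\le C\lambda$ by (i). Now (3), (4) and the last display give (ii).

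For (iii), we have $\|G(\theta)\|\le\|G(\widehat\theta)\|+2\epsilon$. Put $r=n\|\theta-\widehat\theta\|$. Then (3) and (5) give $cr\le2\epsilon+C\lambda+C\sqrt{r\lambda}$, which implies the claim. ∎

### A.3 The Brascamp–Lieb inequality

**Theorem A.3** (Brascamp and Lieb, 1976; Ball, 1989). Let finitely many unit vectors $b_i\in\mathbb R^M$ and weights $c_i>0$ satisfy $\sum_ic_ib_ib_i^\top=I_M$. If $\xi\sim\mathcal N(0,I_M)$ and the functions $\psi_i:\mathbb R\to[0,\infty)$ are measurable, then
$$\mathbb E\prod_i\psi_i(b_i^\top\xi)^{c_i}\le\prod_i\big(\mathbb E\,\psi_i(\xi_1)\big)^{c_i}.$$

This is the usual geometric form with each function multiplied by the standard normal density. Note that $\sum_ic_i=M$.

## B Proof of main results

### B.1 Proof of Theorem 3.2

We work on $\mathcal E$. If the algorithm would exceed its memory or minimize over an empty set, it outputs zero. The analysis shows that neither happens on $\mathcal E$.

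Stored numbers are rounded to multiples of $n^{-2}$ and take $C\lambda$ bits each. Rounding changes a running sum by $O(1/n)$ and the center of a cube by $O(n^{-2})$. Both are absorbed in the constants below.

**Step 1: Tables.** Let $I$ be an interval, $W$ a cube of half-side $r$, and $q\ge1$ an integer. A *table of resolution $q$* divides $W$ into $q^d$ equal cells and accumulates $G_I$ at the $(q+1)^d$ vertices.

Let $\widetilde G_I$ be its multilinear interpolant. Thus $\widetilde G_I(\theta)=\sum_va_vG_I(v)$, where $v$ ranges over the vertices of the cell containing $\theta$, and the convex weights satisfy $\sum_va_vv=\theta$. Since $\nabla h$ is Lipschitz, $\|\sum_va_vh(v)-h(\theta)\|\le Cr^2/q^2$. Together with (5), this gives
$$\sup_W\|\widetilde G_I-G_I\|\le C\Big(\sqrt{|I|r\lambda/q}+|I|r^2/q^2+\lambda\Big). \tag{6}$$
The cube may depend on the data, because (5) is uniform. Unless stated otherwise, we take $q=\lceil s^{1/d}\rceil$.

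**Step 2: The first pass.** Split the stream into consecutive epochs $I_0,I_1,\dots$ of lengths $t_j=2^j\lceil\lambda^2\rceil$, the last one possibly incomplete. There are at most $C\lambda$ epochs, and each has $t_j\le2n$.

During $I_0$, build a table on $W_0=[-2\kappa,2\kappa]^d$ with resolution $\lceil\lambda\rceil$. For $j\ge1$, let $u_j$ minimize $\|\widetilde G_{I_{j-1}}\|$ on $W_{j-1}$. During $I_j$, build a table on the cube $W_j$ with center $u_j$ and half-side $A_1\sqrt{\lambda/t_j}$, where $A_1\ge1$ is a constant chosen below. Keep all the tables.

By (6), their errors satisfy
$$\epsilon_0\le C\lambda,\qquad \epsilon_j\le C\big(\sqrt{A_1}\,t_j^{1/4}\lambda^{3/4}q^{-1/2}+A_1^2\lambda\big)\quad(j\ge1).$$
Since $t_j\ge\lambda^2$, we have $\epsilon_j\le\sqrt{t_j\lambda}$ for every $j$ once $n$ is large in terms of $A_1$.

We claim that every $W_j$ contains both $\theta^\star$ and $\widehat\theta$. This holds for $j=0$ by Lemma A.2(ii). If it holds for $j-1$, compare $u_j$ with $\theta^\star$ and use (4) to get
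$$t_{j-1}\|h(u_j)\|\le2\epsilon_{j-1}+C\sqrt{t_{j-1}\lambda}\le C\sqrt{t_{j-1}\lambda}.$$
Here $C$ does not depend on $A_1$. By (3) and Lemma A.2(ii), both $\theta^\star$ and $\widehat\theta$ lie within $C\sqrt{\lambda/t_j}$ of $u_j$. Choosing $A_1$ larger than this constant proves the claim.

At the end of the pass, let $\theta_1$ minimize $\|\sum_j\widetilde G_{I_j}\|$ on $\bigcap_jW_j$. This set contains $\widehat\theta$ and lies in $\Theta_0$. Lemma A.2(iii) gives
$$n\|\theta_1-\widehat\theta\|\le C\big(n^{1/4}\lambda^{3/4}q^{-1/2}+\lambda^2\big)\le C\lambda^2\max\{D_1(s),1\}.$$

**Step 3: Later passes.** Put $R_k=A_2\lambda^2\max\{D_k(s),1\}$, with $A_2$ a large constant. We show by induction that $n\|\theta_k-\widehat\theta\|\le R_k$. Step 2 is the case $k=1$.

In pass $k\ge2$, build one table for the whole stream on the cube with center $\theta_{k-1}$ and half-side $R_{k-1}/n$. Let $\theta_k$ minimize the norm of its interpolant. Since $R_{k-1}\le A_2\lambda^2n^{1/4}$, the cube lies in $\Theta_0$ and $R_{k-1}^2/n\le\lambda$. The cube contains $\widehat\theta$ by the induction hypothesis. Hence (6), Lemma A.2(iii) and (1) give
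$$n\|\theta_k-\widehat\theta\|\le C\big(\sqrt{R_{k-1}\lambda/q}+\lambda\big)\le C(\sqrt{A_2}+1)\lambda^2\max\{D_k(s),1\}\le R_k,$$
for a choice of $A_2$ independent of $k$. Output $\theta_p$. The memory is at most $C(s\lambda^2+\lambda^{d+1})$ bits, which proves (a).

**Step 4: Screening.** Suppose $s\ge s_p^\star$, so that $D_{p-1}(s)\le s$. In the last pass, let $u$ and $r$ denote the center and half-side of the current cube. Retain observation $i$ if
$$|y_i-x_i^\top u|\le\kappa\sqrt d\,r .$$
Every other observation has a constant gradient on the cube. Add these constant gradients into one running sum.

By Lemma A.2(i), the number retained is at most $C\sqrt{n\lambda}$ if $p=1$, and at most $CR_{p-1}$ if $p\ge2$. Both are at most $Cs\lambda^2$, so the additional memory is at most $Cs\lambda^3$ bits.

Let $W$ be the intersection of the cubes used in this pass. Without rounding, the retained observations and the running sum determine $F_n$ on $W$ up to an additive constant. Since $\widehat\theta\in W$, they determine $\widehat\theta$.

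With rounding, an indicator at $\theta\in W$ can change only if $|y_i-x_i^\top\theta|\le Cn^{-2}$. By Lemma A.2(i), we therefore know $G$ on $W$ to within $C\lambda$. Output the minimizer of the norm of this approximation in place of $\theta_p$. Lemma A.2(iii) proves (b), and this output also satisfies (a). ∎

### B.2 Proof of Theorem 3.3

The probabilistic input is the following lemma, proved in Appendix C.2.

**Lemma B.1.** Let $B$ consist of $N$ independent observations. Let $u_1,\dots,u_J\in\Theta_0$ be fixed points at pairwise distances at least $\ell\in(0,1]$, and let $v_1,\dots,v_J\in\mathbb R^d$ be fixed. Put
$$Q=\mathbb P\big(\|G_B(u_j)-v_j\|\le\rho\ \text{ for all }j\le J\big).$$

(i) If $\rho\ge J^{1-1/d}$, then $Q\le(C\rho/\sqrt{N\ell})^{dJ}$.

(ii) If $\rho^2\ge J^{1-1/d}$, then $Q\le(C\rho/\sqrt{N\ell})^{dJ/2}$.

(iii) If $J=1$ and $\rho\ge1$, then $Q\le(C\rho/\sqrt N)^d$.

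The constant $C$ does not depend on $J$, $N$, $\ell$ or $\rho$.

By conditioning on the seed, we may assume that the algorithm is deterministic.

**Step 1: Parameters.** Write $\bar p=p+1$ and $D_k=D_k(s)$. Set
$$J=\bar p^2S,\qquad m=8\bar pJ-1,\qquad a_k=D_{k+1}^2\ \ (0\le k<p),\qquad a_p=\eta D_p .$$
With the convention $a_{-1}=n$, equation (1) gives
$$\frac{a_k}{\sqrt{a_{k-1}}}=s^{-1/d}\quad(0\le k<p),\qquad \frac{a_p}{\sqrt{a_{p-1}}}=\eta. \tag{7}$$
Thus $a_{k-1}\ge a_k^2$. Since $a_p\ge\lambda\ge4$, it follows that
$$\lambda\le a_k\le\sqrt n\quad\text{and}\quad a_k\le a_{k-1}/4\qquad(0\le k\le p). \tag{8}$$
We will also need
$$a_k\ge J^{1-1/d}\quad(0\le k<p),\qquad a_p^2\ge J^{1-1/d}. \tag{9}$$
The hypothesis $s\le s_p^\star$ gives $a_{p-1}=D_{p-1}s^{-1/d}\ge s^{1-1/d}$, which proves the first part. The second is immediate for $d=1$. For $d\ge2$,
$$a_p^2\ge\eta^2s^{1-1/d}\ge\eta^2(s/J)^{1/2}J^{1-1/d}\ge J^{1-1/d},$$
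provided that $C_\ast\ge c_\ast^{-4}$.

**Step 2: Transcripts and lists.** Cut the stream into $\bar p$ consecutive blocks, each with at least $n/(2\bar p)$ observations. This is possible because $D_p\ge\lambda$ forces $\bar p\le n$. Label the blocks $B_p,B_{p-1},\dots,B_0$ in the order in which they are read. Write $B_{-k}$ for all blocks except $B_k$.

Record the memory state at the end of every block. For $k<p$, let $T_k$ be the record up to the moment when pass $k+1$ is about to enter $B_k$. Let $T_p$ be the complete record. These transcripts have three properties.

- Each $T_k$ takes at most $2^{p\bar pS}\le2^J$ values.
- $T_0$ is a function of $B_{-0}$. For $k\ge1$, $T_k$ is a function of $(T_{k-1},B_{-k})$, because $B_k$ is not read between the two moments.
- The blocks are independent given $T_k$. Indeed, $T_k=t$ holds exactly when each block maps its recorded incoming states to its recorded outgoing states. This is a product of conditions on the individual blocks.

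Put $L_p=1$, and $L_k=m$ for $k<p$. A *level-$k$ list* is a set $\mathcal L$ of at most $L_k$ points of $\mathbb R^d$ that is a function of $(T_k,B_{-k})$. Define
$$\gamma_k=\sup_{\mathcal L}\ \mathbb P\big(\mathcal E\text{ holds and }\operatorname{dist}(\widehat\theta,\mathcal L)\le a_k/n\big),$$
where the supremum is over level-$k$ lists. By averaging, allowing independent randomness in the list does not increase $\gamma_k$.

The algorithm's output is a level-$p$ list. Its success probability is therefore at most $\gamma_p+1/n$.

By Lemma A.2(ii) and (8), on $\mathcal E$ we have
$$\|u-\widehat\theta\|\le a_k/n\quad\Longrightarrow\quad u\in\Theta_0\ \text{ and }\ \|G(u)\|\le C_1a_k, \tag{10}$$
for a constant $C_1\ge1$.

**Step 3: Level zero.** A level-$0$ list depends only on $B_{-0}$. Condition on those blocks. For each listed point $u\in\Theta_0$, apply Lemma B.1(iii) to $B_0$ with $v=-G_{B_{-0}}(u)$. By (7) and (10),
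$$\gamma_0\le m\big(C\sqrt{\bar p}\,a_0/\sqrt n\big)^d=m(C\sqrt{\bar p})^d/s\le1/8$$
when $C_\ast$ is large.

**Step 4: Constructing a list one level down.** Fix $1\le k\le p$ and a level-$k$ list. Write
$$T=T_{k-1},\qquad B=B_k,\qquad H=B_{k-1},$$
and let $O$ denote the remaining blocks. By Step 2, the list can be written as $\mathcal L(T,O,H)$. It depends on $B$ only through $T$.

For every value $t$ of positive probability, draw $H_0^t,\dots,H_m^t$ independently from the law of $H$ given $T=t$. Make all these draws independently of the data. Conditional independence of the blocks gives
$$(T,B,O,H_0^T,H_1^T,\dots,H_m^T)\ \overset{d}{=}\ (T,B,O,H,H_1^T,\dots,H_m^T). \tag{11}$$
Let $\vartheta_j^t$ be the batch estimator of the data set $(B,O,H_j^t)$. Then
$$\mathcal L'=\{\vartheta_1^T,\dots,\vartheta_m^T\}$$
is a randomized level-$(k-1)$ list.

For a given $t$, we use two terms for an index $j\in\{0,\dots,m\}$.

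- It is a *hit* if $(B,O,H_j^t)\in\mathcal E$ and $\vartheta_j^t$ is within $a_k/n$ of $\mathcal L(t,O,H_j^t)$.
- It is *isolated* if $\|\vartheta_j^t-\vartheta_i^t\|>a_{k-1}/n$ for every $i\ne j$.

Let $X_t$ be the number of isolated hits.

Take $t=T$. By (11), the probability that index $0$ is a hit equals the success probability of $\mathcal L$. Also by (11), the probability that it is a hit but is not isolated is at most the success probability of $\mathcal L'$. The indices are exchangeable given $(T,B,O)$, so index $0$ is an isolated hit with probability $\mathbb EX_T/(m+1)$. Consequently,
$$\mathbb P\big(\mathcal E,\ \operatorname{dist}(\widehat\theta,\mathcal L)\le a_k/n\big)\le\gamma_{k-1}+\frac{\mathbb EX_T}{m+1}. \tag{12}$$

**Step 5: Bounding the number of isolated hits.** Fix $t$, and condition on $O,H_0^t,\dots,H_m^t$. We do not condition on $T=t$. Thus $B$ still consists of independent observations from the original distribution, while all the lists $\mathcal L(t,O,H_j^t)$ are fixed.

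Suppose $X_t\ge J$. Choose $J$ isolated hits, and for each of them a point $u_j\in\mathcal L(t,O,H_j^t)$ within $a_k/n$ of $\vartheta_j^t$. By (8), these points are at pairwise distances at least $\ell=a_{k-1}/(2n)$. Applying (10) to each data set $(B,O,H_j^t)$ shows that $u_j\in\Theta_0$ and
$$\|G_B(u_j)-v_j\|\le C_1a_k,\qquad v_j=-G_O(u_j)-G_{H_j^t}(u_j).$$

There are at most $\binom{m+1}{J}L_k^J\le(8e\bar pL_k)^J$ ways to choose the indices and the listed points. For each choice whose points are $\ell$-separated and lie in $\Theta_0$, we apply Lemma B.1. Its hypotheses hold by (9), and $N\ell\ge a_{k-1}/(4\bar p)$.

If $k=p$, part (ii) of the lemma and (7) give
$$\mathbb P(X_t\ge J)\le\big[8e\bar p\,(C\sqrt{\bar p}\,\eta)^{d/2}\big]^J\le4^{-J},$$
for a sufficiently small $c_\ast$. If $k<p$, part (i) and (7) give
$$\mathbb P(X_t\ge J)\le\big[8e\bar p\,m\,(C\sqrt{\bar p})^d/s\big]^J\le4^{-J},$$
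for a sufficiently large $C_\ast$, since $m\le8\bar p^3S$. We fix $c_\ast$ first and then $C_\ast$.

A union bound over $t$ now gives $\mathbb P(X_T\ge J)\le2^{-J}$. Since $J\ge\bar p^2$ and $\bar p\ge2$,
$$\frac{\mathbb EX_T}{m+1}\le\frac J{m+1}+2^{-J}\le\frac1{4\bar p}.$$

**Completing the proof.** Taking the supremum in (12) gives $\gamma_k\le\gamma_{k-1}+1/(4\bar p)$. With Step 3, this yields $\gamma_p\le3/8$. The algorithm succeeds with probability at most $3/8+1/n<1/2$. ∎

### B.3 Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* Let
$$s(\Delta)=\big(n^{2^{-p-1}}/\Delta\big)^{d/(1-2^{-p})},$$
so that $D_p(s)\le\Delta$ exactly when $s\ge s(\Delta)$. The exponent lies in $[d,2d]$. Changing $\Delta$ by a polylogarithmic factor therefore changes $s(\Delta)$ by a polylogarithmic factor.

For the upper bound, apply Theorem 3.2 with $s=\max\{1,\min\{s_p^\star,s(\Delta/\lambda^3)\}\}$. Either part (a) or part (b) gives error at most $\Delta/n$.

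For the lower bound, suppose that
$$C_\ast(p+1)^{d+14}S\le\min\{s_p^\star,s(\Delta/\eta)\}.$$
Then the hypotheses of Theorem 3.3 hold, with $\eta D_p(s)\ge\Delta$. Hence $S$ bits do not suffice. Since $p\le\log n$, all the factors lost are polylogarithmic. ∎

*Proof of Corollary 3.4.* Take $d=1$ and $\tau=1/2$, and give $y$ the symmetric triangular density on $[0,1]$. The integers $\lceil n^3y_i\rceil$ are distinct with probability $1-O(1/n)$. Given their set of values, their order is uniform. Dividing the selection algorithm's answer by $n^3$ thus approximates $\widehat\theta$ to within $n^{-3}$ with probability at least $1/2$.

For $d=1$ and $s\le s_p^\star$, we have $D_p(s)=(s_p^\star/s)^{1-2^{-p}}\ge(s_p^\star/s)^{1/2}$. Theorem 3.3 therefore excludes every $S$ with $C_\ast(p+1)^{15}S\le\eta^2s_p^\star/\lambda^2$. ∎

## C Proof of supporting lemmas

### C.1 An anti-concentration inequality

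We need a small-ball bound whose constant does not grow with the dimension. The use of the Brascamp–Lieb inequality on the Fourier side follows Ball (1989) and Rudelson and Vershynin (2015).

**Lemma C.1.** Let $V_1,\dots,V_N$ be independent copies of a random vector $V$. Suppose a jointly distributed pair $(V',V'')$ and a number $\alpha\in(0,1]$ satisfy
$$\operatorname{Law}(V)\ge\frac\alpha2\big(\operatorname{Law}(V')+\operatorname{Law}(V'')\big).$$
For $\rho>0$, put $w=(V'-V'')\mathbf 1\{\|V'-V''\|\le\rho\}$. If $\alpha N\,\mathbb E[ww^\top]$ has at least $M$ eigenvalues greater than or equal to $\sigma^2>0$, then for every $v$,
$$\mathbb P\Big(\Big\|\sum_iV_i-v\Big\|\le\rho\sqrt M\Big)\le(14\rho/\sigma)^M .$$

*Proof.* Project onto $M$ such eigenvectors and rescale the coordinates. This gives a linear map $\Pi$ into $\mathbb R^M$, with $\|\Pi\|\le1$, such that $\bar w=\Pi w$ satisfies
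$$\alpha N\,\mathbb E[\bar w\bar w^\top]=\sigma^2I_M. \tag{13}$$
Let $\varphi$ be the characteristic function of $\Pi V$. The mixture hypothesis and the inequality $|\cos a|\le1-\frac12\sin^2a$ give
$$|\varphi(t)|\le1-\alpha+\alpha\,\mathbb E\Big|\cos\frac{t^\top\Pi(V'-V'')}2\Big|\le\exp\Big(-\frac\alpha2\,\mathbb E\sin^2\frac{t^\top\bar w}2\Big).$$

Put $Y=\Pi(\sum_iV_i-v)$, and let $\xi\sim\mathcal N(0,I_M)$ be independent of everything else. The probability in the lemma is at most
$$e^{M/2}\,\mathbb E\,e^{-\|Y\|^2/(2\rho^2)}=e^{M/2}\,\mathbb E\,e^{\mathrm i\xi^\top Y/\rho}\le e^{M/2}\,\mathbb E_\xi\exp\Big(-\frac{\alpha N}2\,\mathbb E_{\bar w}\sin^2\frac{\xi^\top\bar w}{2\rho}\Big).$$
Since $8\sqrt e<14$, it suffices to bound the last expectation by $(8\rho/\sigma)^M$.

First let $\bar w$ be any finitely valued vector that satisfies (13) and $\|\bar w\|\le2\rho$. Let $w_i$ be its nonzero values and $\mu_i$ their probabilities. Apply Theorem A.3 with
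$$b_i=\frac{w_i}{\|w_i\|},\qquad c_i=\frac{\alpha N\mu_i\|w_i\|^2}{\sigma^2},\qquad \psi_i(a)=\exp\Big(-\frac{\sigma^2}{2\|w_i\|^2}\sin^2\frac{\|w_i\|a}{2\rho}\Big).$$
The left side of that inequality is exactly the expectation to be bounded.

The function $\psi_i$ has period $2\pi\rho/\|w_i\|\ge\pi$. Since $|\sin a|\ge2|a|/\pi$ for $|a|\le\pi/2$, its integral over one period is at most
$$\int_{\mathbb R}e^{-\sigma^2a^2/(2\pi^2\rho^2)}\,da\le8\rho/\sigma .$$
The standard normal density sums to at most $(2\pi)^{-1/2}+1/\pi<1$ over any arithmetic progression with step at least $\pi$. Hence $\mathbb E\,\psi_i(\xi_1)\le8\rho/\sigma$. The desired bound follows from $\sum_ic_i=M$.

For general $\bar w$, approximate it uniformly by finitely valued vectors. Multiply these by matrices tending to the identity to restore (13). Their norms are eventually at most $2\rho$, and dominated convergence completes the proof. ∎

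### C.2 Proof of Lemma B.1

By translation, assume $\theta^\star=0$. We apply Lemma C.1 to
$$V(x,y)=\big(x(\mathbf 1\{y\le x^\top u_j\}-\tau)\big)_{j\le J}\in\mathbb R^{dJ}.$$
The event defining $Q$ implies that the sum of these vectors is within $\rho\sqrt J$ of $(v_j)_{j\le J}$.

**Step 1: A coupling.** Let $\omega=\ell/A_3$, where $A_3\ge2/\beta$ is a constant chosen below. Let $y'$ be uniform on $[-\beta,\beta/2]$ and independent of $x$. Put
$$V'=V(x,y'),\qquad V''=V(x,y'+\omega).$$
By (2), the mixture hypothesis holds with $\alpha=\beta/(2\kappa)$. The difference is
$$w_0=V'-V''=\big(x\,\mathbf 1\{x^\top u_j-\omega<y'\le x^\top u_j\}\big)_{j\le J}.$$
All the intervals in this expression lie in $[-\beta,\beta/2]$, again by (2).

**Step 2: Its second moment.** We show that $\mathbb E[w_0w_0^\top]\succeq c\ell I_{dJ}$, by an argument in the style of Ingham (1936). Let $t=(t_j)_{j\le J}$ with $t_j\in\mathbb R^d$. Plancherel's identity in the variable $y'$ gives
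$$\mathbb E(t^\top w_0)^2=\frac1{3\pi\beta}\,\mathbb E\int_{\mathbb R}\Big|\sum_j(x^\top t_j)e^{\mathrm i\zeta x^\top u_j}\Big|^2\,\frac{4\sin^2(\zeta\omega/2)}{\zeta^2}\,d\zeta .$$
Restrict the integral to $\zeta=a/\omega$ with $0<a\le1$. Using $a^2\le1$, we obtain
$$\mathbb E(t^\top w_0)^2\ge c\,\omega\int_0^1\mathbb E\Big|\sum_j\big((ax)^\top t_j\big)e^{\mathrm i(ax)^\top u_j/\omega}\Big|^2da .$$

If $a$ is uniform on $[0,1]$, Assumption 2.2 shows that $ax=(a,az)$ has a density bounded below on some ball of $\mathbb R^d$. This also holds for $d=1$. The density therefore dominates a fixed smooth, compactly supported function $\chi\ge0$ that is not identically zero. Thus
$$\mathbb E(t^\top w_0)^2\ge c\,\omega\sum_{j,k}t_j^\top K\Big(\frac{u_j-u_k}\omega\Big)t_k,\qquad K(v)=\int\chi(\xi)\,\xi\xi^\top\cos(\xi^\top v)\,d\xi .$$
The matrix $K(0)$ is positive definite. Integration by parts gives $\|K(v)\|\le C\|v\|^{-d-1}$.

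By a volume comparison, the $i$-th nearest neighbor of $u_j$ among the other points is at distance at least $\ell i^{1/d}/3$. Hence, for every $j$,
$$\sum_{k\ne j}\Big\|K\Big(\frac{u_j-u_k}\omega\Big)\Big\|\le CA_3^{-d-1}\sum_{i\ge1}i^{-1-1/d}.$$
Choose $A_3$ so that this is at most half the smallest eigenvalue of $K(0)$. The diagonal terms then dominate, and
$$\alpha N\,\mathbb E[w_0w_0^\top]\succeq2\sigma^2I_{dJ},\qquad \sigma^2=cN\ell . \tag{14}$$

**Step 3: Proof of (i).** If $d\ge2$, then $\|w_0\|\le\kappa\sqrt J\le\kappa\rho$. If $d=1$, at most one coordinate of $w_0$ is nonzero because $\omega<\ell$, so $\|w_0\|\le1\le\kappa\rho$. In both cases, truncation at $\kappa\rho$ has no effect. Apply Lemma C.1 with that threshold and $M=dJ$.

**Step 4: Proof of (ii).** For $d=1$, the claim follows from (i) and $Q\le1$. Let $d\ge2$.

We first check that $\mathbb P(|x^\top v|\le a)\le Ca$ for every unit vector $v=(v_1,v')$. If $\|v'\|\ge1/(4\kappa)$, then $x^\top v$ has a bounded density, since $z$ has a bounded density and bounded support. Otherwise $|x^\top v|\ge1/2$ always, and the claim is immediate.

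The $j$-th and $k$-th components of $w_0$ can both be nonzero only if $|x^\top(u_j-u_k)|\le\omega$. Given such an $x$, this happens with probability at most $C\omega$. The nearest-neighbor bound from Step 2 therefore gives
$$\mathbb E\|w_0\|^4\le C\omega\sum_{j,k}\mathbb P\big(|x^\top(u_j-u_k)|\le\omega\big)\le C\ell J\Big(1+\sum_{i<J}i^{-1/d}\Big)\le C\ell J^{2-1/d}.$$

Truncate $w_0$ at $A_4\rho$, where $A_4\ge1$. This removes from the left side of (14) a positive semidefinite matrix whose trace is at most
$$\frac{\alpha N\,\mathbb E\|w_0\|^4}{A_4^2\rho^2}\le\frac{CN\ell J}{A_4^2}\le\frac{\sigma^2dJ}2,$$
for a large constant $A_4$. The removed matrix has at most $dJ/2$ eigenvalues above $\sigma^2$. By (14) and the minimax principle, the remaining matrix has at least $M=\lceil dJ/2\rceil$ eigenvalues greater than or equal to $\sigma^2$.

Since $M\ge J$, Lemma C.1 gives $Q\le(14A_4\rho/\sigma)^M$. Together with $Q\le1$, this proves (ii).

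**Step 5: Proof of (iii).** Here we use a different coupling. Take $y'$ uniform on $(-\beta,-\beta/2)$ and $y''$ uniform on $(\beta/2,\beta)$, both independent of $x$. By (2), the pair $V(x,y'),V(x,y'')$ satisfies the mixture hypothesis with the same $\alpha$, and its difference is $x$. Since $\|x\|\le\kappa\rho$ and $\mathbb E[xx^\top]\succeq I_d/\kappa$, Lemma C.1 applies with threshold $\kappa\rho$, $M=d$ and $\sigma^2=\alpha N/\kappa$. ∎
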